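\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dom}{\mathcal{D}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}
\newenvironment{pf}{\par\noindent{\em Proof}: }{\hfill$\blacksquare$\par\medskip}

\newtheorem{assm}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\title{\bf\Large Adaptive Control of Strictly Positive Real Systems in Hilbert Space:\\ An Exact Frequency Criterion and Critical Growth Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In finite dimensions, strict positive realness (SPR) makes the standard output-driven adaptive law globally convergent, however fast the nonlinearity grows. Extensions to Hilbert space usually assume a bounded solution of the Kalman--Yakubovich--Popov (KYP) conditions. We find the exact requirement for exponentially stable, single-input single-output SPR plants with bounded control and output operators and matched nonlinearities that depend on time and the output. The adaptive law converges for all such nonlinearities if and only if an additional frequency condition holds. Otherwise, a suitable time-dependent $C^1$ nonlinearity causes finite escape, even with parameter projection. It follows that SPR is sufficient for all actuators and sensors exactly when the semigroup is immediately differentiable. The same frequency data define an index $\nu\in[0,1]$ that determines the critical growth exponent of the nonlinearity. This exponent is $1/\nu$ without projection and, for smooth actuators, $3/\nu-1$ with projection. For a damped beam with an averaging sensor, the two exponents are $2$ and $5$.
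\end{abstract}

\section{Introduction}
Strict positive realness is the usual hypothesis under which an adaptive law can be driven by an output error. In finite dimensions, the KYP lemma turns an SPR transfer function $C(s-A)^{-1}B$ into a Lyapunov matrix $P$ with $PB=C^*$. This matrix proves global convergence for the error system
$$
\dot e=Ae+B\,\theta^\top\phi(t,y),\qquad y=Ce,\qquad \dot\theta=-\gamma\,y\,\phi(t,y),
$$
with no restriction on the growth of the regressor $\phi$ in $y$ \cite{na,popov}. Here $e$ is the state error, $\theta$ is the parameter error and $\gamma$ is the adaptation gain.

In infinite dimensions, $P$ may fail to be coercive, and it may fail to be bounded. Paranjape, Natarajan and Ghosh \cite{png} studied the first failure. They showed that a bounded, non-coercive solution of KYP-type equations still yields an $O(\gamma^{-1/2})$ bound on the output error, and they noted that such a solution requires an SPR condition. Operator conditions of this kind also underlie \cite{cdi,wb}. They are difficult to obtain from the transfer function. The classical frequency theorem \cite{yak} gives a bounded $P$ under a uniformly strict inequality, which a plant without feedthrough cannot satisfy. The general theory \cite{as} gives solutions that may be unbounded.

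In this paper, we ask whether SPR alone guarantees global convergence of the adaptive law, and what must be added when it does not.

\subsection{Contribution}
We consider single-input single-output SPR plants with an exponentially stable semigroup $T(t)$, bounded $B$ and $C$, and matched regressors $\phi(t,y)$. We prove three results.
\begin{enumerate}
\item The adaptive law, with or without projection, converges for all regressors if and only if for each $\tau>0$ there is a constant $K_\tau$ such that
\begin{equation}\label{eq:F}
\|C(i\omega-A)^{-1}T(\tau)\|^2\le K_\tau\,\re\, C(i\omega-A)^{-1}B\qquad(\omega\in\R).
\end{equation}
This condition is also equivalent to the existence of a storage function that is finite at all positive times. If it fails, a suitable regressor causes finite escape (Theorem~\ref{thm:main}).
\item For a given $A$, SPR is sufficient for all $(B,C)$ exactly when $T(t)$ is immediately differentiable. It yields a bounded KYP solution for all $(B,C)$ exactly when $A$ is bounded (Theorem~\ref{thm:gen}). For parabolic equations, the adaptive theorem therefore survives although the KYP lemma does not.
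\item An index $\nu\in[0,1]$ measures the failure of \eqref{eq:F}. For regressors of size $O(1+|y|^p)$, the critical exponent is $p=1/\nu$. With projection and $B\in\dom(A^2)$, it is $p=3/\nu-1$ (Theorem~\ref{thm:growth}).
\end{enumerate}
The regressors in our counterexamples depend on time; see Remark~\ref{rem:time}. We do not treat the unmatched uncertainties of \cite{png}.

Several tools are classical. The energy identity in Lemma~\ref{lem:Q}, and its use when the forcing is dominated by the energy, come from the theory of Volterra kernels of positive type \cite{gls,staffans}. Available storage is due to Willems \cite{willems}. Applying Plancherel's theorem to a squared resolvent is a familiar device in admissibility theory \cite{zwart}. Finite escape caused by a rough continuous coefficient has a precedent in \cite{cu}. To our knowledge, the criterion \eqref{eq:F}, its necessity and the critical exponents are new.

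Sections~\ref{sec:prelim}--\ref{sec:design} contain the preliminaries, the problem and the controller. Section~\ref{sec:reg} proves the convergence estimates and constructs escaping solutions. The main theorems and the beam example are in Sec.~\ref{sec:stab}.

\section{Preliminaries}\label{sec:prelim}
\subsection{Spaces and operators}
Let $Z\ne\{0\}$ be a real Hilbert space, complexified when resolvents are used. Let $A$ generate a $C_0$ semigroup with $\|T(t)\|\le Me^{-\beta t}$, $\beta>0$, and put $R(s)=(s-A)^{-1}$. For $B\in Z$ and a bounded functional $C$, we write
$$
y_x(t)=CT(t)x,\qquad g(t)=CT(t)B,\qquad G(s)=CR(s)B,\qquad \Phi(\omega)=2\re G(i\omega).
$$
Signals vanish for $t<0$, and $\hat v(\omega)=\int e^{-i\omega t}v(t)\,dt$. A {\em test input} is a bounded measurable real function with compact support in $[0,\infty)$. The letters $K$ and $c$ denote positive constants that may change from line to line.

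If $B\in\dom(A^2)$, then $R(i\omega)B=B/(i\omega)-(AB+R(i\omega)A^2B)/\omega^2$. Hence, with $K$ independent of $C$,
\begin{equation}\label{eq:smooth}
|\Phi(\omega)|\le K\|C\|/(1+\omega^2).
\end{equation}

We will use two classical theorems on convolutions, and Bang's lemma.
\begin{lem}[Wiener and Paley--Wiener; see \cite{gls}]\label{lem:wiener}
Let $k\in L^1(0,\infty)$ have Laplace transform $\tilde k$.
(i) If $\tilde k$ has no zero on $i\R$, $v$ is bounded and $(k*v)(t)\to0$ as $t\to\infty$, then $(k_1*v)(t)\to0$ for every $k_1\in L^1(0,\infty)$.
(ii) If $1+\tilde k$ has no zero in $\re s\ge0$, then $1/(1+\tilde k)$ is the Laplace transform of a finite measure on $[0,\infty)$.
\end{lem}

\begin{lem}[\cite{bang}]\label{lem:bang}
Let $\ell_j$ be nonzero bounded functionals on $Z$, and let $d_j>0$ be summable. There is an $x\in Z$ with $\|x\|\le\sum d_j$ and $|\ell_j(x)|\ge d_j\|\ell_j\|$ for all $j$.
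\end{lem}
\begin{pf}
Let the unit vector $x_j$ represent $\ell_j/\|\ell_j\|$. By compactness, some choice of signs maximizes the norm of $x=\sum\pm d_jx_j$. Reversing the $j$th sign cannot increase the norm, which gives $|\langle x,x_j\rangle|\ge d_j$.
\end{pf}

\subsection{Positive realness and storage}
\begin{defn}
The triple $(A,B,C)$ is SPR if $G\not\equiv0$ and there is $\mu\in(0,\beta)$ such that $\re G(s)\ge0$ for $\re s\ge-\mu$.
\end{defn}

For an SPR triple, the continuous integrable function $e^{\mu|t|}g(|t|)$ has a nonnegative Fourier transform. By Bochner's theorem,
$$
g(t)=\int_\R e^{(i\xi-\mu)t}\,d\Pi(\xi)\qquad(t\ge0)
$$
for a positive measure $\Pi$ of mass $g(0)=CB>0$. For a real, locally integrable $v$, define
$$
\zeta_v(t,\xi)=\int_0^te^{(i\xi-\mu)(t-s)}v(s)\,ds,\qquad z_v=g*v=\int\zeta_v\,d\Pi,\qquad Q_t(v)=2\int_0^tvz_v\,ds.
$$
Norms of $\zeta_v(t)$ are taken in $L^2(\Pi)$. For test inputs we put $Q=Q_\infty$, so that $Q_t(v)=Q(v1_{[0,t]})$.

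\begin{lem}\label{lem:Q}
Let $(A,B,C)$ be SPR.
\begin{enumerate}
\item[(a)] $\re G(s)>0$ for $\re s\ge0$, and $\Phi(\omega)\ge c/(1+\omega^2)$.
\item[(b)] $|z_v(t)|\le g(0)^{1/2}\|\zeta_v(t)\|\le g(0)\|v\|_{L^1(0,t)}$, and $Q_t(v)=\|\zeta_v(t)\|^2+2\mu\int_0^t\|\zeta_v\|^2ds$.
\item[(c)] For a test input $v$ and a bounded Lipschitz function $\psi$,
$$
Q(v)=\frac1{2\pi}\int\Phi|\hat v|^2d\omega,\qquad Q(\psi v)\le\big(\|\psi\|_\infty+\|\psi'\|_\infty/\mu\big)^2Q(v).
$$
\item[(d)] If $v=1_I\cos(\omega t+\vartheta)$ for an interval $I$, then $\|\zeta_v(t)\|^2\le2\Phi(\omega)/\mu$ for all $t$.
\end{enumerate}
\end{lem}
\begin{pf}
We have $\re G(s)=\int(\re s+\mu)|s+\mu-i\xi|^{-2}d\Pi$, which gives (a). Part (b) follows from the Cauchy--Schwarz inequality and $\partial_t|\zeta_v|^2=-2\mu|\zeta_v|^2+2v\re\zeta_v$.

The identity in (c) is Plancherel's theorem. For the inequality, note that $Q(v)=2\mu\int_0^\infty\|\zeta_v\|^2$ and
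$$
\zeta_{\psi v}(t)=\psi(t)\zeta_v(t)-\int_0^te^{(i\xi-\mu)(t-s)}\psi'(s)\zeta_v(s)\,ds,
$$
and apply Young's inequality. For (d), the input $1_Ie^{i\omega t}$ gives $|\zeta(t,\xi)|\le2/|\mu+i(\omega-\xi)|$, and $\Phi$ is even.
\end{pf}

\begin{defn}
A storage function is a map $V:Z\to[0,\infty]$ such that $V(e(t))\le V(e(0))+2\int_0^tv\,Ce\,ds$ for all mild solutions of $\dot e=Ae+Bv$ with test inputs $v$.
\end{defn}

The smallest storage function is the available storage \cite{willems},
\begin{equation}\label{eq:Va}
V_a(x)=\sup_v\Big(-2\int y_xv\,dt-Q(v)\Big)=\sup_{Q(v)=1}\Big|\int y_xv\,dt\Big|^2,
\end{equation}
where $v$ ranges over test inputs. For a bounded $P=P^*\ge0$, differentiation along classical solutions shows that $\langle Px,x\rangle$ is a storage function if and only if
\begin{equation}\label{eq:kyp}
\langle Ax,Px\rangle\le0\quad(x\in\dom(A)),\qquad PB=C^*.
\end{equation}
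We call such a $P$ a {\em bounded KYP solution}. The hypotheses of \cite[Theorem 2]{png}, with $B^*$ as the operator $\mathcal E$ there, imply \eqref{eq:kyp}.

\section{Problem Formulation}\label{sec:pf}
The plant and the reference model are
$$
\dot w=Aw+B\big(u+\alpha^\top f(t,Cw)\big),\qquad \dot w_m=Aw_m+Br.
$$
The vector $\alpha\in\R^n$ is unknown, the reference $r$ is bounded and continuous, and only $Cw$ is measured. The objective is to drive $e=w-w_m$ to zero from every initial state.

\begin{defn}
A regressor is a continuous map $f:[0,\infty)\times\R\to\R^n$ that is bounded, and uniformly Lipschitz in its second argument, on each strip $[0,\infty)\times[-Y,Y]$. It has growth $p>0$ if $|f(t,y)|\le K(1+|y|^p)$ for some $K$.
\end{defn}

\begin{assm}\label{assm}
The triple $(A,B,C)$ is SPR, and $f$ is a known regressor.
\end{assm}
Assumption~\ref{assm} is in force from now on. Our results are stated in terms of the following quantities.

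\begin{defn}
For $\tau>0$ and $\eps\ge0$, let
$$
N_\tau(\eps)=\sup_{\omega\in\R}\frac{\|CR(i\omega)T(\tau)\|^2}{\Phi(\omega)+\eps},\qquad
\nu=\sup_{\tau>0}\ \liminf_{\eps\downarrow0}\frac{\log(1+N_\tau(\eps))}{\log(1/\eps)}.
$$
For $q\ge0$, condition $(F_q)$ states that $\liminf_{\eps\downarrow0}\eps^qN_\tau(\eps)<\infty$ for every $\tau>0$.
\end{defn}

Since $N_\tau(\eps)$ increases to $N_\tau(0)$ as $\eps\downarrow0$, condition $(F_0)$ is \eqref{eq:F}. Since $N_\tau(\eps)\le K/\eps$, condition $(F_1)$ always holds and $\nu\in[0,1]$. Moreover, $(F_q)$ holds whenever $q>\nu$.

\section{Control Design}\label{sec:design}
\subsection{Control signal and adaptive laws}
Put $y=Ce$ and $\phi(t,y)=f(t,y+Cw_m(t))$. Then $\phi$ is a regressor with the same growth as $f$, and $\phi=f$ when $w_m=0$. We use the control $u=r-\hat\alpha^\top\phi$ with one of the laws
$$
\dot{\hat\alpha}=\gamma\,y\phi\quad\text{(gradient law)},\qquad\quad
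\dot{\hat\alpha}=\gamma\,{\rm Proj}(\hat\alpha,y\phi)\quad\text{(projection law)}.
$$
Here ${\rm Proj}$ is the usual projection operator \cite{lav} for a ball of radius $\kappa>\max\{|\alpha|,|\hat\alpha(0)|\}$. It is locally Lipschitz and positively homogeneous in its second argument, and it keeps $\hat\alpha$ bounded. It satisfies $(\hat\alpha-\alpha)^\top({\rm Proj}(\hat\alpha,a)-a)\le0$, and ${\rm Proj}(\hat\alpha,a)=a$ when $|\hat\alpha|\le\kappa$.

With $\theta=\alpha-\hat\alpha$ and $x=e(0)$, both laws give
\begin{equation}\label{eq:err}
\dot e=Ae+Bv,\qquad v=\theta^\top\phi(t,y),\qquad y=y_x+z_v,\qquad \frac{d}{dt}\frac{|\theta|^2}{\gamma}\le-2yv.
\end{equation}
Integrating the last relation, we obtain
\begin{equation}\label{eq:E}
E(t):=\frac{|\theta(t)|^2}\gamma+Q_t(v)\le E(0)-2\int_0^ty_xv\,ds.
\end{equation}
Replacing $(B,\phi,\gamma)$ by $(B/g(0),\,g(0)\phi,\,\gamma/g(0))$ leaves $(e,\theta)$ unchanged and alters $N_\tau$ by a bounded factor. In the proofs of Secs.~\ref{sec:design} and \ref{sec:reg} we therefore take $g(0)=1$.

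\subsection{Well-posedness}
The closed loop has a unique mild solution on a maximal interval $[0,t_{\max})$, and this solution is unbounded if $t_{\max}<\infty$ \cite[Theorem 6.1.4]{pazy}.

\begin{lem}\label{lem:conv}
If $y$ and $\theta$ are bounded on $[0,t_{\max})$, then $t_{\max}=\infty$ and $\|e(t)\|\to0$.
\end{lem}
\begin{pf}
The input $v$ is bounded, so $e$ is bounded and $t_{\max}=\infty$. Since $y_x\in L^1$, \eqref{eq:E} bounds $E$. By Lemma~\ref{lem:Q}(b), $\|\zeta_v\|^2$ is integrable and has a bounded derivative. It therefore tends to zero, and so does $g*v$. Lemmas~\ref{lem:Q}(a) and \ref{lem:wiener}(i) give $k*v\to0$ for every scalar $k\in L^1$. Finite sums of scalar kernels times vectors are dense in $L^1(0,\infty;Z)$, so the same holds for $k=T(\cdot)B$.
\end{pf}

\begin{defn}
A law is {\em convergent} on a class of regressors if, for all $\gamma>0$, all regressors in the class and all initial data, the solution is global, $\theta$ is bounded and $\|e(t)\|\to0$.

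It {\em admits finite escape} on the class if, for all $\gamma>0$, $\theta(0)\ne0$ and $\delta>0$, there are a $C^1$ regressor in the class and an initial error with $\|e(0)\|\le\delta$ such that $y(t)\to\infty$ as $t\uparrow t_*$, for some $t_*\le\delta$.
\end{defn}

\begin{remark}
If $e(0)=0$, then \eqref{eq:E} gives $|y(t)|\le|\theta(0)|\sqrt{CB/\gamma}$ for every regressor. This is an output bound of the type in \cite[Theorem 2]{png}, obtained from SPR alone. The difficulty thus lies in the initial error, which an output feedback controller cannot set to zero.
\end{remark}

\section{Tracking Error Regulation}\label{sec:reg}
By \eqref{eq:E}, the loop can gain energy only from the free output $y_x$. The next two lemmas estimate this gain from above and from below.

\begin{lem}\label{lem:upper}
Fix $x\in Z$ and $\tau>0$, and put
$$
h(t)=(t-\tau)_+\,y_x(t),\qquad H(\eps)=\frac1{2\pi}\int\frac{|\hat h|^2}{\Phi+\eps}\,d\omega.
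$$
Then $H(\eps)\le KN_\tau(\eps)\|x\|^2$. If $(F_q)$ holds with $q>0$, then $\liminf_{\eps\downarrow0}\eps^qH(\eps)=0$. Every test input $v$ supported in $[2\tau,\infty)$ satisfies
\begin{equation}\label{eq:pair}
\Big|\int y_xv\,dt\Big|^2\le K_\tau H(\eps)\big(Q(v)+\eps\|v\|_\infty^2\big).
\end{equation}
\end{lem}
\begin{pf}
We have $\hat h(\omega)=e^{-i\omega\tau}CR(i\omega)T(\tau)R(i\omega)x$. The integrand of $H(\eps)$ is thus at most $N_\tau(\eps)\|R(i\omega)x\|^2$, and Plancherel's theorem gives $\int\|R(i\omega)x\|^2d\omega\le K\|x\|^2$. This proves the first claim. Along a sequence $\eps\downarrow0$ on which $\eps^qN_\tau(\eps)$ is bounded, dominated convergence gives $\eps^qH(\eps)\to0$, because $\Phi>0$.

Let $\psi(t)=1/\max\{t-\tau,\tau\}$, so that $\int y_xv=\int h\,\psi v$. By the Cauchy--Schwarz inequality in frequency, the square of this integral is at most $H(\eps)(Q(\psi v)+\eps\|\psi v\|_2^2)$. Now use Lemma~\ref{lem:Q}(c) and $\psi\in L^2(0,\infty)$.
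\end{pf}

\begin{lem}\label{lem:lower}
Let $J=[a,a+d]$ with $0\le a\le\tau$ and $0<d\le1$. For each $\omega$ there is a phase $\vartheta$ such that the functional $x\mapsto\int_Jy_x(t)\cos(\omega t+\vartheta)\,dt$ has norm at least $c\,d\,\|CR(i\omega)T(\tau)\|$. The constant $c$ depends only on $M$ and $\beta$.
\end{lem}
\begin{pf}
Let $\ell(x)=\int_Je^{-i\omega t}y_x(t)\,dt$. Dividing the Laplace integral into intervals of length $d$ gives
$$
CR(i\omega)T(\tau)x=\sum_{k\ge0}e^{i\omega(a-kd)}\,\ell\big(T(\tau-a+kd)x\big).
$$
Hence $\|CR(i\omega)T(\tau)\|\le M\|\ell\|/(1-e^{-\beta d})$. Either the real or the imaginary part of $\ell$ has norm at least $\|\ell\|/2$.
\end{pf}

\subsection{Case 1: the frequency condition holds}
\begin{prop}\label{prop:stable}
(a) Under $(F_0)$, both laws are convergent on all regressors.
(b) Under $(F_{1/p})$, the gradient law is convergent on regressors of growth $p$.
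(c) If $p>1$ and $(F_{1/(p-1)})$ holds, the projection law is convergent on regressors of growth $p$.
\end{prop}
\begin{pf}
By Lemmas~\ref{lem:Q}(b) and \ref{lem:conv}, it is enough to bound $E$. Suppose that $E$ is unbounded, and fix $\tau$ with $0<2\tau<t_{\max}$. For every large $Y$ there is a first time $t_Y>2\tau$ at which $E=Y^2$. On $[0,t_Y]$ we have $|y|\le2Y$ and $|\theta|\le\sqrt\gamma\,Y$. The triangle inequality for $Q^{1/2}$ gives $Q(v1_{[2\tau,t_Y]})\le4Y^2$. From \eqref{eq:E} and \eqref{eq:pair},
$$
Y^2\le K+KH(\eps)^{1/2}\Big(Y^2+\eps\sup_{[0,t_Y]}|v|^2\Big)^{1/2},
$$
where $K$ is independent of $Y$ and $\eps$.

In case (a), taking $\eps=0$ gives a contradiction for large $Y$. In case (b), we have $|v|\le KY^{p+1}$ and take $\eps=Y^{-2p}$. Then $H(\eps)\ge cY^2=c\,\eps^{-1/p}$ for all small $\eps$, contrary to Lemma~\ref{lem:upper}. In case (c), we have $|v|\le KY^p$, and $\eps=Y^{-2(p-1)}$ gives the same contradiction.
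\end{pf}

Projection also limits the energy that the parameter estimate can store. For a smooth actuator, this leads to a larger exponent.

\begin{prop}\label{prop:proj}
If $B\in\dom(A^2)$ and $(F_{3/(p+1)})$ holds, the projection law is convergent on regressors of growth $p$.
\end{prop}
\begin{pf}
{\em Step 1: the inverse system.} Write $(s+1)G=1+G_1$, where $G_1=CR(s)(A+1)B$. Then
$$
\frac1{G(s)}-s=1-\frac{C(A+1)B+CR(s)(A+1)^2B}{1+G_1(s)}.
$$
By Lemmas~\ref{lem:Q}(a) and \ref{lem:wiener}(ii), this is the Laplace transform of a finite measure. Let $L$ denote convolution with that measure, and $\|L\|$ its total variation. The equation $z=g*v$ is then equivalent to $\dot z+Lz=v$, $z(0)=0$.

Let $z=z_v$ and $\Theta=|\theta|^2/\gamma$. Since $\Theta$ is bounded, it suffices to bound $z$. Suppose that $z$ is unbounded. Fix $\tau$ with $0<2\tau<t_{\max}$, and define $\eta$ by $\eta(1+\|L\|/\mu)=1/2$. For large $Y$, let $t_Y$ be the first time at which $|z|=Y$, and put $\lambda=Y^{p+1}$. The constants below are independent of $Y$.

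{\em Step 2: smoothing the free output.} With $h$ as in Lemma~\ref{lem:upper}, let $\dot h_1=\lambda(h-h_1)$, $h_1(0)=0$. Then $|h_1|\le\|h\|_\infty$, and \eqref{eq:smooth} gives
$$
\|\dot h_1\|_2^2=\frac1{2\pi}\int\frac{|\hat h|^2}{\omega^{-2}+\lambda^{-2}}\,d\omega\le KH(\lambda^{-2}).
$$
For $t\ge2\tau$, put $y_1=h_1/(t-\tau)$ and $y_2=y_x-y_1$. The function $F=(|\dot y_1|+\lambda|y_2|)1_{[2\tau,\infty)}$ and the signal $y_1$ satisfy
\begin{equation}\label{eq:moll}
\|F\|_1\le K\big(1+H(\lambda^{-2})^{1/2}\big),\qquad |y_1|\le K.
\end{equation}

{\em Step 3: a corrected output.} For large $Y$, the set $\Omega=\{t\le t_Y:|z(t)|>\eta Y/2\}$ lies in $(2\tau,t_Y]$. On $\Omega$, define
$$
\bar y=z+y_1,\qquad \varrho=\bar y\sqrt{1+\Theta/\bar y^2},\qquad \bar z=\varrho-y_1.
$$
All three have the sign $\varsigma$ of $z$. Moreover, $|\varrho|\ge cY$, $|\bar z-z|\le1$ and $0\le1-\bar y/\varrho\le KY^{-2}$. Since $y=\bar y+y_2$ and $\dot\Theta\le-2yv$,
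$$
\varrho\dot\varrho=\bar y(v-Lz+\dot y_1)+\tfrac12\dot\Theta\le-y_2v+\bar y(\dot y_1-Lz).
$$
Using $|v|\le KY^p$ and $|Lz|\le\|L\|Y$, we get
\begin{equation}\label{eq:corr}
\varsigma(\dot{\bar z}+Lz)\le\frac{|y_2v|}{|\varrho|}+\Big(1-\frac{\bar y}\varrho\Big)|\dot y_1-Lz|\le KY^{-2}F+K.
\end{equation}

{\em Step 4: passivity.} Put $z_\eta=\varsigma(|\bar z|-\eta Y)_+$ on $\Omega$, and $z_\eta=0$ elsewhere in $[0,t_Y]$. This function vanishes wherever $|z|<\eta Y-1$, so it is absolutely continuous and $z_\eta(0)=0$. Also $|z_\eta-z|\le\eta Y+1$. Let $\tilde v=\dot z_\eta+Lz_\eta$, so that $z_\eta=z_{\tilde v}$. By \eqref{eq:corr}, almost everywhere
$$
z_\eta\tilde v\le|z_\eta|\,F_1,\qquad F_1=\|L\|\eta Y+KY^{-2}F+K.
$$
Lemma~\ref{lem:Q}(b) gives $\frac d{dt}\|\zeta_{\tilde v}\|^2\le-2\mu\|\zeta_{\tilde v}\|^2+2\|\zeta_{\tilde v}\|F_1$. Hence $|z_\eta(t)|\le\int_0^te^{-\mu(t-s)}F_1(s)\,ds$. At $t=t_Y$ we have $|z_\eta|\ge(1-\eta)Y-1$, so \eqref{eq:moll} and the choice of $\eta$ yield
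$$
Y/2\le K+KY^{-2}H(\lambda^{-2})^{1/2}.
$$
Thus $H(\eps)\ge cY^6=c\,\eps^{-3/(p+1)}$ for all small $\eps=\lambda^{-2}$. This contradicts Lemma~\ref{lem:upper}.
\end{pf}

\subsection{Case 2: the frequency condition fails}
We now construct escaping solutions. Short sinusoidal bursts draw energy from $y_x$, and nonnegative pulses spend it on raising the output. With $\sigma=1$ below, the parameter error grows with the output. With $\sigma=0$, energy is transferred in small portions and the estimate hardly moves.

\begin{prop}\label{prop:escape}
Let $\sigma\in\{0,1\}$, $\tau>0$ and $\eps_j>0$ satisfy
\begin{equation}\label{eq:sum}
\sum_{j\ge0}\big(2^{(6-4\sigma)j}/N_\tau(\eps_j)\big)^{1/4}<\infty.
\end{equation}
Then the gradient law admits finite escape. If $\sigma=0$, so does the projection law. If $2^{(\sigma-1)j}\eps_j^{-1/2}=O(2^{pj})$, the regressor can be chosen with growth $p$.
\end{prop}
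\begin{pf}
Fix $\gamma$, $\theta(0)\ne0$ and $\delta$, and put $\Theta_0=|\theta(0)|^2/\gamma$. We first construct an initial error $x$ and a smooth input $v$. To them we associate
$$
y=y_x+z_v,\qquad \Theta(t)=\Theta_0-2\int_0^tyv\,ds=\Theta_0-2\int_0^ty_xv\,ds-Q_t(v).
$$
The regressor is defined last.

{\em Step 1: constants.} Choose $Y_0>0$ with $26Y_0^2\le\Theta_0$, and put
$$
Y_j=2^jY_0,\qquad D_j=\frac{4^{\sigma j}Y_0^2}3\le\frac{Y_j^2}3,\qquad \Lambda=8+\frac{10\Theta_0}{Y_0^2},\qquad \eta=\frac1{16\Lambda}.
$$
Choose $0<t_1\le\min\{1,\tau,\delta,1/(2\mu)\}$ such that $g\ge1/2$ on $[0,t_1]$. Write $\|v\|_*=\sup_{t\le t_1}\|\zeta_v(t)\|$. For $t\le t_1$, Lemma~\ref{lem:Q}(b) gives
\begin{equation}\label{eq:star}
|z_v(t)|\le\|v\|_*\le\|v\|_1,\qquad |Q_t(v+b)-Q_t(v)|\le2\|b\|_*\big(2\|v\|_*+\|b\|_*\big).
\end{equation}

{\em Step 2: frequencies and the initial error.} Let $d_j$ be $K_0$ times the $j$th term of \eqref{eq:sum}. The constant $K_0$ is specified below and does not depend on $(\eps_j)$. By \eqref{eq:sum}, $N_\tau(\eps)\to\infty$ as $\eps\downarrow0$. After decreasing finitely many $\eps_j$, we may therefore assume that
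$$
\sum d_j\le\min\big\{t_1/2,\ Y_0/(8M\|C\|)\big\}.
$$
Let $J_0,J_1,\dots$ be consecutive intervals of lengths $d_j$, starting at $t_1/2$. They accumulate at some $t_*\le t_1$.

Choose $\omega_j$ at which the quotient defining $N_\tau(\eps_j)$ is at least $N_\tau(\eps_j)/2$. With the phase $\vartheta_j$ given by Lemma~\ref{lem:lower} for $J_j$, put
$$
b_j(t)=\rho_j\cos(\omega_jt+\vartheta_j),\qquad
\rho_j=\frac{\eta D_j}{2Y_j}\Big(\frac{\mu}{2(\Phi(\omega_j)+\eps_j)}\Big)^{1/2}.
$$
Lemma~\ref{lem:Q}(d) gives $\|1_Ib_j\|_*\le\eta D_j/(2Y_j)$ for every interval $I$. The functional $\ell_j(x)=\int_{J_j}y_xb_j\,dt$ has norm at least $c\,d_j2^{(2\sigma-1)j}N_\tau(\eps_j)^{1/2}$, where $c$ is independent of $j$, $K_0$ and $(\eps_j)$. By Lemma~\ref{lem:bang}, there is an $x$ with
$$
\|x\|\le\delta,\qquad\|y_x\|_\infty\le Y_0/8,\qquad|\ell_j(x)|\ge cK_0^24^j\quad(j\ge0).
$$
We take $K_0$ with $cK_0^2=2\Lambda Y_0^2$. Changing the sign of $b_j$ if necessary, we obtain
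$$
-2\ell_j(x)\ge4\Lambda Y_j^2\ge n_jD_j,\qquad n_j=\lceil2\Lambda Y_j^2/D_j\rceil.
$$

{\em Step 3: bursts.} Fix $j$ and write $Y=Y_j$, $D=D_j$. On $J_j$, the continuous function $-2\int_{J_j\cap[0,t]}y_xb_j$ starts at $0$ and reaches $n_jD$. For $1\le i\le n_j$, take the interval that ends when this function first equals $iD$ and begins at the last earlier time at which it equals $(i-1)D$. These $n_j$ intervals have disjoint interiors. On each of them, say $I$, the increment of the function stays in $[0,D]$ and ends at $D$.

Multiply $1_Ib_j$ by a smooth cutoff with values in $[0,1]$, supported in the interior of $I$ and close to $1_I$ in $L^1$. This gives a smooth {\em burst} $b_I$ with $|b_I|\le\rho_j$ and
\begin{equation}\label{eq:burst}
\|b_I\|_*\le\frac{\eta D}Y,\qquad
\sup_t\Big|2\int_0^ty_xb_I\Big|\le\frac{5D}4,\qquad
-2\int_Iy_xb_I\ge\frac{3D}4.
\end{equation}
Since $D\le2\|y_x\|_\infty\rho_j|I|$, we also have $|I|\ge D/(Y\rho_j)$. Fix a smooth $\chi_I$, supported in the interior of $I$, with $0\le\chi_I\le2/|I|$ and $\int\chi_I=1$. We call $k\chi_I$, $k\ge0$, a {\em pulse} of mass $k$.

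{\em Step 4: the input.} On $(0,t_1/2)$, let $v$ be a smooth, nonnegative, compactly supported pulse of mass $Y_0$. On this interval, $|y|\le2Y_0$ and $|\Theta-\Theta_0|\le4Y_0^2$. Put $\Theta_1=\Theta(t_1/2)$ and $\Theta_*(m)=\Theta_1(m/Y_0)^{2\sigma}$.

We proceed through the intervals of Step 3 in order of time. Let $m$ be the total mass of the pulses used so far. Between intervals we maintain the two properties
\begin{equation}\label{eq:inv}
\sum_{\text{bursts used}}\|b_I\|_*\le m/8,\qquad\Theta=\Theta_*(m).
\end{equation}
We will also have $Y_j\le m<2Y_j$ on entering $J_j$. All of this holds at time $t_1/2$. Within $J_j$, we use successive intervals $I$ as long as $m<2Y_j$, and set $v=0$ on the rest of $J_j$.

On such an interval, let $v=b_I+k\chi_I$, where $0\le k\le3D/Y\le Y$ is to be chosen. Let $v'$ be the input up to the end of $I$ with the current burst $b_I$ omitted, and let $y'=y_x+z_{v'}$. Earlier pulses contribute at least $m/2$ to $y'$. Earlier bursts and $y_x$ each contribute at most $m/8$ in absolute value. Together with \eqref{eq:star}, this gives
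$$
Y/4\le y'\le4Y\ \text{ on }I,\qquad\|v'\|_*\le4Y.
$$
For $t\in I$,
$$
\Theta(t)=\Theta_*(m)-2k\int_0^ty'\chi_I+\Gamma(t),\qquad
\Gamma(t)=-2\int_0^ty_xb_I-\big(Q_t(v'+b_I)-Q_t(v')\big).
$$
By \eqref{eq:star}, the last bracket is at most $18\eta D\le D/4$ in absolute value. So \eqref{eq:burst} gives $|\Gamma|\le3D/2$ on $I$, and the final value $\Gamma_I$ of $\Gamma$ lies in $[D/2,3D/2]$. The second property in \eqref{eq:inv} is restored at the end of $I$ precisely when
$$
2k\int_Iy'\chi_I+\Theta_*(m+k)-\Theta_*(m)=\Gamma_I.
$$
Both sides are continuous in $k$, and the left side lies between $Yk/2$ and $\Lambda Yk$. The intermediate value theorem gives a solution with
$$
D/(2\Lambda Y)\le k\le3D/Y.
$$
Then $\|b_I\|_*\le\eta D/Y\le k/8$, so the first property in \eqref{eq:inv} is also preserved. After at most $n_j$ intervals we have $2Y_j\le m<3Y_j$, as required on entering $J_{j+1}$.

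During each interval, $|\Theta-\Theta_*(m)|\le8Yk+3D/2\le27D$ and $k\chi_I\le6\rho_j$. Between intervals, $\Theta$ is constant and $y\ge m/4$. Consequently, throughout $J_j$,
\begin{equation}\label{eq:stage}
y\ge Y_j/8,\qquad\Theta\ge4^{\sigma j}\Theta_0/2,\qquad|v|\le7\rho_j\le K2^{(2\sigma-1)j}\eps_j^{-1/2}.
\end{equation}
If $\sigma=0$, we also have $|\Theta-\Theta_0|\le13Y_0^2$ on $[0,t_*)$.

{\em Step 5: the regressor.} Let $\theta(t)=\sqrt{\Theta(t)/\Theta_0}\;\theta(0)$ and $\phi_0(t)=v(t)\theta(t)/|\theta(t)|^2$. These functions are $C^1$ on $[0,t_*)$, and they satisfy $\theta^\top\phi_0=v$ and $\dot\theta=-\gamma y\phi_0$. Take a smooth $\chi:\R\to[0,1]$ that equals $0$ on $(-\infty,1/16]$ and $1$ on $[1/8,\infty)$. Define
$$
\phi(t,\xi)=\begin{cases}\phi_0(t),&t\le t_1/2,\\ \phi_0(t)\,\chi(\xi/Y_j),&t\in J_j,\\0,&t\ge t_*.\end{cases}
$$
The function $\phi_0$ vanishes near the endpoints of each $J_j$, and only finitely many pieces are nonzero on any strip $|\xi|\le Y$. Hence $\phi$ is a $C^1$ regressor. By \eqref{eq:stage}, $\phi(t,y(t))=\phi_0(t)$. We have thus constructed the solution of the gradient loop with $e(0)=x$, and $y(t)\to\infty$ as $t\uparrow t_*$.

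On $J_j$, we have $|\phi|\le K2^{(\sigma-1)j}\eps_j^{-1/2}$, and $\phi$ vanishes unless $\xi\ge2^jY_0/16$. This proves the growth claim, since only finitely many $\eps_j$ were changed. Finally, if $\sigma=0$ and $Y_0$ is small enough, then $|\hat\alpha(t)|<\kappa$ on $[0,t_*)$. The projection is never active, so the same trajectory solves the projection loop.
\end{pf}

\begin{remark}\label{rem:time}
The time dependence can be generated by one additional measured state $\dot\xi=-\xi$, $\xi(0)=\delta$, which changes neither $G$ nor $N_\tau$. The nonlinearity $\phi(\log(\delta/\xi),y)$, extended by zero, is then a time-invariant $C^1$ function of the state. We do not claim finite escape for regressors that depend on $y$ alone.
\end{remark}

\section{Stability and Critical Growth}\label{sec:stab}
\subsection{The frequency criterion}
\begin{thm}\label{thm:main}
For an SPR triple $(A,B,C)$, the following are equivalent.
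\begin{enumerate}
\item[(i)] For each $\tau>0$, inequality \eqref{eq:F} holds with some constant $K_\tau$.
\item[(ii)] There is a storage function that is finite on $T(\tau)Z$ for every $\tau>0$.
\item[(iii)] The gradient law is convergent on all regressors.
\item[(iv)] The projection law is convergent on all regressors.
\end{enumerate}
If these conditions fail, both laws admit finite escape. If $T(\tau)$ is onto for some $\tau>0$, they are equivalent to the existence of a bounded KYP solution.
\end{thm}
\begin{pf}
Proposition~\ref{prop:stable}(a) shows that (i) implies (iii) and (iv). If (i) fails, there are $\tau$ and $\eps_j>0$ with $N_\tau(\eps_j)\ge2^{10j}$. Proposition~\ref{prop:escape} with $\sigma=0$ then gives finite escape for both laws.

Assume (i). Since $Q$ is invariant under time shifts, \eqref{eq:Va} and Lemma~\ref{lem:upper} with $\eps=0$ give $V_a(T(2\tau)x)\le K\|x\|^2$. This proves (ii).

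Assume (ii). Then $V_a$ is finite on $T(\tau)Z$. By \eqref{eq:Va} and the uniform boundedness principle, $|\int y_xv|^2\le K\|x\|^2Q(v)$ for all test inputs supported in $[\tau,\infty)$. For $v=1_{[\tau,\tau+1]}\cos(\omega t+\vartheta)$, Lemma~\ref{lem:Q}(b),(d) gives $Q(v)\le K\Phi(\omega)$. Lemma~\ref{lem:lower} now yields (i).

A bounded KYP solution always gives (ii). Conversely, let (ii) hold with $T(\tau)$ onto, so that $V_a$ is finite on $Z$. By \eqref{eq:Va} and uniform boundedness, $x\mapsto y_x$ is a bounded linear map from $Z$ into the dual of the inner product space of test inputs with norm $Q^{1/2}$. The squared norm of $y_x$ in this dual is $V_a(x)$. Hence $V_a(x)=\langle Px,x\rangle$ for a bounded $P\ge0$.
\end{pf}

\subsection{Generators for which SPR is sufficient}
The semigroup is {\em immediately differentiable} if $T(\tau)Z\subset\dom(A)$ for all $\tau>0$. Analytic semigroups have this property. Groups with unbounded generators do not.

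\begin{thm}\label{thm:gen}
Let $A$ generate an exponentially stable semigroup on $Z$, and fix either adaptive law.
\begin{enumerate}
\item[(a)] The law is convergent on all regressors for every SPR triple $(A,B,C)$ if and only if the semigroup is immediately differentiable.
\item[(b)] Every SPR triple $(A,B,C)$ has a bounded KYP solution if and only if $A$ is bounded.
\end{enumerate}
\end{thm}
\begin{pf}
If the semigroup is immediately differentiable, then $i\omega R(i\omega)T(\tau)=T(\tau)+R(i\omega)AT(\tau)$ is bounded in $\omega$. Lemma~\ref{lem:Q}(a) gives \eqref{eq:F}. If $A$ is bounded, then $T(\tau)$ is also onto. Both sufficiency claims follow from Theorem~\ref{thm:main}.

For necessity, we construct an open set of SPR sensors. Fix $0\ne B\in\dom(A^2)$ and $\mu=\beta/2$. Put
$$
P_0=\int_0^\infty e^{2\mu t}T(t)^*T(t)\,dt,\qquad C_0=\langle\,\cdot\,,P_0B\rangle.
$$
The Lyapunov equation for $A+\mu$ gives
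$$
2\re\,C_0R(i\omega-\mu)B=\|R(i\omega-\mu)B\|^2\ge c/(1+\omega^2).
$$
The last inequality holds because $R(i\omega-\mu)B\ne0$ and $i\omega R(i\omega-\mu)B\to B$ as $|\omega|\to\infty$. Apply \eqref{eq:smooth} to $(A+\mu,B,C-C_0)$. It shows that $\re\,CR(s)B>0$ on the line $\re s=-\mu$ for all $C$ in a ball $U$ around $C_0$. The function is bounded and analytic to the right of this line, so $(A,B,C)$ is SPR for all $C\in U$.

Suppose that the law is convergent for all $C\in U$. Theorem~\ref{thm:main} and \eqref{eq:smooth} give
$$
\sup_\omega\,(1+|\omega|)\|CR(i\omega)T(\tau)\|<\infty
$$
for $C\in U$, and hence for all $C$ by linearity. Uniform boundedness yields $\|R(i\omega)T(\tau)\|\le K/(1+|\omega|)$. The Fourier transform of $\frac12t^2T(t+3\tau)x$ is $(R(i\omega)T(\tau))^3x=O(|\omega|^{-3})$, so this function is $C^1$. Thus $T(t)x$ is differentiable for $t>3\tau$. Since $\tau$ and $x$ are arbitrary, (a) follows.

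Suppose that a bounded KYP solution $P$ exists for each $C\in U$. Then \eqref{eq:Va} gives $|\int y_xv|^2\le\|P\|\|x\|^2Q(v)$, where $Q(v)=\iint g(|t-s|)v(t)v(s)\,dt\,ds$. Let $v$ approximate the difference of unit point masses at $t$ and $0$. Since $g$ is Lipschitz,
$$
\|C(T(t)-I)\|^2\le2\|P\|\,(g(0)-g(t))\le K_C\,t.
$$
Linearity and uniform boundedness give $\|T(t)-I\|\le K\sqrt t$. Hence $A$ is bounded.
\end{pf}

\subsection{Critical growth exponents}
\begin{thm}\label{thm:growth}
Let $(A,B,C)$ be SPR, and consider the class of regressors of growth $p$.
\begin{enumerate}
\item[(a)] The gradient law is convergent if $p\nu<1$ or $p\le1$. It admits finite escape if $p\nu>1$.
\item[(b)] The projection law is convergent if $(p-1)\nu<1$ or $p\le2$. It admits finite escape if $(p+1)\nu>3$.
\item[(c)] If $B\in\dom(A^2)$, the projection law is convergent whenever $(p+1)\nu<3$.
\end{enumerate}
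If $\nu>0$ and $(F_\nu)$ holds, convergence extends to $p=1/\nu$ in (a) and to $p=3/\nu-1$ in (c).
\end{thm}
\begin{pf}
Condition $(F_q)$ holds for $q>\nu$ and for $q=1$, and the class of regressors increases with $p$. All convergence claims therefore follow from Propositions~\ref{prop:stable} and \ref{prop:proj}.

For any $q\in(0,\nu)$, there is a $\tau$ such that $N_\tau(\eps)\ge\eps^{-q}$ for all small $\eps$. If $p\nu>1$, choose $q$ with $pq>1$, and take $\sigma=1$ and $\eps_j=4^{-pj}$. If $(p+1)\nu>3$, choose $q$ with $(p+1)q>3$, and take $\sigma=0$ and $\eps_j=4^{-(p+1)j}$. In both cases, the series \eqref{eq:sum} converges geometrically and $2^{(\sigma-1)j}\eps_j^{-1/2}=2^{pj}$. Proposition~\ref{prop:escape} applies.
\end{pf}

\subsection{Example: a damped beam}
Consider the hinged beam $W_{tt}+2W_t+W+W_{\xi\xi\xi\xi}=b(\xi)v$ on $(0,\pi)$. In the variables $(w_1,w_2)=(-W_{\xi\xi},W_t+W)$, the state space is $Z=L^2(0,\pi;\R^2)$ and
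$$
A(w_1,w_2)=(-w_2''-w_1,\ w_1''-w_2),\qquad\dom(A)=(H^2\cap H^1_0)^2.
$$
We take a smooth actuator and an averaging sensor:
$$
B=(0,b),\qquad b(\xi)=\sum_{k\ge1}2^{-k}\sin k\xi,\qquad Cw=\int_0^1w_2\,d\xi.
$$
Let $c_k=C(0,\sin k\xi)=(1-\cos k)/k>0$. Every mode is controllable and observable, $B\in\dom(A^2)$, and
$$
G(s)=\sum_k2^{-k}c_k\frac{s+1}{(s+1)^2+k^4}
$$
is SPR. By Lemma~\ref{lem:Q}(a) and \eqref{eq:smooth}, $\Phi(\omega)$ is comparable to $1/(1+\omega^2)$. Since $A+1$ is skew-adjoint,
$$
\|CR(i\omega)T(\tau)\|^2=\frac{e^{-2\tau}}\pi\sum_k\sum_\pm\frac{c_k^2}{1+(\omega\pm k^2)^2}.
$$
Splitting the sum at $k^2=|\omega|/2$ bounds it by $K/(1+|\omega|)$. Of any two consecutive integers, one satisfies $1-\cos k\ge1-\cos\frac12$, and for that $k$ the sum is at least $c/\omega$ at $\omega=k^2$. Taking $k^2$ comparable to $\eps^{-1/2}$ shows that $N_\tau(\eps)$ is comparable to $\eps^{-1/2}$ as $\eps\downarrow0$.

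Thus $\nu=1/2$ and $(F_{1/2})$ holds. By Theorem~\ref{thm:growth}, {\em the gradient law is convergent on regressors of growth $p$ exactly when $p\le2$, and the projection law exactly when $p\le5$.} The identity is a coercive Lyapunov operator for this beam, so the obstruction is distinct from the loss of coercivity.

Every index $\nu\in[0,1]$ occurs for some sensor on this beam. Take $c_{2^j}=j^{-1}4^{-(1-\nu)j}$ for $j\ge1$, and $c_k=0$ otherwise. The same calculation gives $c\,\eps^{-\nu}/\log^2(1/\eps)\le N_\tau(\eps)\le K\eps^{-\nu}$ for small $\eps$.

\subsection{Restoring convergence}
When \eqref{eq:F} fails or cannot be checked, the classical nonlinear damping term \cite{kkk} prevents escape.

\begin{prop}\label{prop:damp}
Let $u=r-\hat\alpha^\top\phi-k_d|\phi|^2y$, with any $k_d>0$. For every SPR triple, both laws are then convergent on all regressors.
\end{prop}
\begin{pf}
Now $v=\theta^\top\phi-k_d|\phi|^2y$. The inequality in \eqref{eq:err} still holds, and so does Lemma~\ref{lem:conv}. The function $V=\|\zeta_v\|^2+|\theta|^2/\gamma$ satisfies
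$$
\dot V\le-2y_x\theta^\top\phi-2k_d|\phi|^2y(y-y_x).
$$
If $|y|\ge1+\|y_x\|_\infty$, then $y(y-y_x)\ge1$, and the right side is at most $y_x^2|\theta|^2/(2k_d)$. Otherwise $|\phi|\le K$ and $-y(y-y_x)\le y_x^2/4$. In both cases $\dot V\le K|y_x|(1+V)$. Since $y_x\in L^1$, Gronwall's inequality bounds $V$, and hence $y$ and $\theta$.
\end{pf}

\section{Conclusion}
We determined when the standard adaptive laws converge globally for exponentially stable single-input single-output SPR plants on a Hilbert space, with bounded control and output operators and matched regressors $\phi(t,y)$. The exact requirement is the frequency inequality \eqref{eq:F}. It is weaker than the existence of a bounded KYP solution, and it is automatic for all actuators and sensors precisely when the semigroup is immediately differentiable. When it fails, the index $\nu$ gives the critical growth exponent of the gradient law and, for $B\in\dom(A^2)$, of the projection law. We have not determined the exponent of the projection law for rougher actuators, or the corresponding criterion for regressors that depend on the output alone.

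\end{document}
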